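# Gaussianizing Filters: Online Reduction of Bounded Noise to Gaussian Noise under an Exact-Law Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential learning algorithms are often designed for Gaussian noise, although real data are usually known only to be bounded or sub-Gaussian. Bandits, best-arm identification and sequential testing are typical examples. Gaussian noise is widely regarded as the hardest case, but the general results supporting this view are asymptotic, and guarantees have been extended one algorithm at a time. Here, we give a black-box reduction. We construct a causal filter that reads samples in $[-1,1]$ with an unknown mean $\mu$ and emits samples that are *exactly* i.i.d. $\mathcal N(\mu,1)$. Its first $n$ outputs cost $n+O(n^{2/3}\log n)$ inputs in expectation, also when $n$ is chosen adaptively, and the leading constant is optimal. The construction extends the unutilized information process of perceptual Kalman filtering to non-Gaussian data with an unknown law. For general sub-Gaussian noise, we show that exact conversion has infinite expected cost, but that conversion up to a factor $1+\delta$ in all probabilities is possible at rate one. Consequently, Gaussian guarantees for finite-armed problems carry over with their leading constants.

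## 1 Introduction

In many learning problems, an agent repeatedly chooses an action and observes its mean reward corrupted by noise. The Gaussian model is the most convenient one for such problems, since it offers explicit likelihoods, conjugate priors and the tools of Brownian motion. Some of the sharpest guarantees, such as those of Lattimore [14], are proved for this model. In applications, however, one usually knows only that the rewards are bounded, or that the noise is sub-Gaussian.

There is good reason to believe that such noise is no harder than Gaussian noise. By Hoeffding's lemma [7], a variable in $[-1,1]$ has a centered moment generating function below that of $\mathcal N(0,1)$. This transfers proofs that use only Chernoff bounds. It does not transfer algorithms, since an arbitrary algorithm may rely on any feature of the Gaussian law.

To see the difficulty, suppose that we place a filter between a coin of unknown bias and a Gaussian algorithm. The filter must add noise to bring the variance up to one, but the right amount depends on the unknown bias. Its outputs are irrevocable, and later coin flips may show that they were drawn from the wrong distribution. Small additive errors in law are not harmless either: logarithmic regret depends on events of probability $1/n$, and identification at high confidence depends on arbitrarily rare ones. Finally, a filter that discards a fixed fraction of the information loses the leading constant. This leads to the following question.

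<p align="center"><i>Can bounded noise be turned into Gaussian noise online, exactly, and without loss of rate?</i></p>

We answer it affirmatively. Our filter keeps four numbers in memory, needs no knowledge of the mean, the noise law or the horizon, and uses $1+o(1)$ inputs per output. We then treat sub-Gaussian noise, where exactness is too much to ask but a multiplicative version of it is attainable. These results show that Gaussian noise is asymptotically least favourable for finite-armed bandits with any structure on the means. For bounded rewards, they also give instance-wise finite-time bounds whose constants do not depend on the number of arms.

**Related work.** Kuang and Wager [13], Adusumilli [1] and Hirano and Porter [6] relate adaptive experiments to Gaussian limit experiments. These results concern local alternatives, with gaps of order $n^{-1/2}$, and do not control rare events at fixed gaps. Quantitative universality is known for particular algorithms, such as stochastic approximation [21]. Adapted couplings of random walks with Brownian motion [2] require the law of the input, which is what our filter does not know.

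Parameter-free simulation of one experiment from another goes back to Blackwell [3]. Mu et al. [18] characterize when it is possible from large samples, for two hypotheses and offline. Rejection kernels [4] and their extensions [16] map single non-Gaussian observations to approximately Gaussian ones, with a total variation error and a logarithmic loss in signal-to-noise ratio.

Exact simulation from a coin of unknown bias is the subject of Bernoulli factories [11]. We use two ideas from that literature. The first is the monotone approximation scheme of Nacu and Peres [19], in the reverse-martingale form of Łatuszyński et al. [15]. The second is the use of a variance correction to speed up such a scheme, as in Holtz, Nazarov and Peres [8]. These works produce one output at a time. To produce a stream from shared data, we use the unutilized information of Freirich, Michaeli and Meir [5]. To our knowledge, no exact reduction of rate one from bounded to Gaussian noise was previously known, even offline.

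## 2 Preliminaries: Unutilized information

Let $\varphi_v$ denote the density of $\mathcal N(0,v)$. The letters $c,C$ denote positive absolute constants whose values may change.

Freirich et al. [5] consider causal estimators whose output must follow a prescribed Gauss–Markov law. Each new innovation of the output must then be independent of the earlier *outputs*, but need not be independent of the earlier *data*. In particular, it may use the part of the Kalman state that earlier outputs leave unexplained. They call this part the unutilized information.

We need a version of this idea with an unknown mean. Suppose that we hold one observation $x\sim\mathcal N(\mu,1/H)$. For $t+1\le H$, draw
$$
Y_{t+1}\sim\mathcal N\Big(\frac{\Upsilon_t}{H-t},\,1-\frac1{H-t}\Big),\qquad \Upsilon_t=Hx-\sum_{s\le t}Y_s. \tag{1}
$$
By induction, $\Upsilon_t\sim\mathcal N((H-t)\mu,H-t)$ is independent of $Y_1,\dots,Y_t$, and the outputs are i.i.d. $\mathcal N(\mu,1)$. Up to its mean, $\Upsilon_t$ equals $Hx-\mathbb E[Hx\mid Y_1,\dots,Y_t]$, the unutilized information. Note that (1) does not involve $\mu$.

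It is convenient to describe the output by its running means $M_t=\frac1t\sum_{s\le t}Y_s$. Put $d_t=\frac1t-\frac1{t+1}$ for $t\ge1$, and adopt the convention $\varphi_{d_0}\equiv1$. Define
$$
b_0=1,\qquad b_{t+1}(m_1^{t+1})=b_t(m_1^t)\,\varphi_{d_t}(m_t-m_{t+1}).
$$
The running means of i.i.d. $\mathcal N(\mu,1)$ variables have covariance $\min(1/s,1/t)$. Hence the outputs have this law if and only if $M_1^t$ has density
$$
b_t(m_1^t)\,\varphi_{1/t}(m_t-\mu)\qquad\text{for all }t. \tag{2}
$$
Given $x$, the recursion (1) samples a Brownian bridge. For $t<H$, the conditional density of $M_1^t$ is
$$
b_t(m_1^t)\,\varphi_{1/t-1/H}(m_t-x). \tag{3}
$$

## 3 Problem formulation

We consider inputs $X_1,X_2,\ldots\in[-1,1]$. Each has conditional mean $\mu$ given everything that precedes it, and their laws are otherwise arbitrary. A *filter* is a randomized procedure that, at each step, either reads the next input or emits the next output. It does not know $\mu$. Let $T_t$ be the number of inputs read when $Y_t$ is emitted, with $T_0=0$. We impose two constraints.
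$$
\begin{aligned}
&\text{Causality:} && \text{each step depends on the inputs only through those already read},\\
&\text{Exact law:} && Y_1,Y_2,\ldots\ \text{are i.i.d. }\mathcal N(\mu,1),\ \text{for every }\mu\in[-1,1].
\end{aligned} \tag{4}
$$

A learner decides how many samples to request after looking at them. We therefore measure cost by $\mathbb E T_\tau$, where $\tau$ is a *stopping rule*: the event $\{\tau\le t\}$ is determined by $Y_1,\dots,Y_t$ and an independent seed.

**Reduction to signs.** Replace $X_i$ by $\xi_i\in\{\pm1\}$, equal to $1$ with probability $(1+X_i)/2$. Given the past, $\xi_i$ has mean $\mu$, so the signs are i.i.d. We work with them from now on, and write $x_N=\frac1N\sum_{i\le N}\xi_i$, with $x_0=0$. By exchangeability, given $x_{N+1}=x$ and $N\geq1$,
$$
x_N=x+D,\qquad D=\frac{x-\xi}{N},\qquad \mathbb P(\xi=\pm1)=\frac{1\pm x}{2}. \tag{5}
$$
This conditional law does not depend on $\mu$.

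The following example shows that the number of reads must be random.

**Example 1.** Suppose that $T_1\le N$ always. Then $\mathbb P(Y_1\le0)$ is a polynomial in $\mu$ of degree at most $N$. Under (4) it equals the Gaussian distribution function at $-\mu$, which is not a polynomial. Thus no fixed number of signs yields even one exact output.

## 4 Gaussianizing filters

Let $\psi(s)=s^{2/3}\log(e+s)$. Our main result is the following (see the proof in App. C).

**Theorem 1.** *There is a filter satisfying (4) such that $T_t\ge t$ and, for every $\mu\in[-1,1]$ and every stopping rule $\tau$ with finite mean,*
$$
\mathbb E T_\tau\le\mathbb E\tau+C\,\mathbb E\psi(\tau)\le \mathbb E\tau+4C\,\psi(\mathbb E\tau). \tag{6}
$$

The leading term cannot be improved uniformly in $\mu$, nor can the output variance be lowered at this rate. This follows from a standard information argument (App. E; compare [17]).

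**Proposition 2.** *Suppose that a causal filter turns signs of mean $\mu$ into i.i.d. $\mathcal N(\mu,\sigma^2)$ outputs, for every $\mu$. Then $\mathbb E T_n\ge n/\sigma^2$ at $\mu=0$.*

We do not know the optimal order of the second term in (6), and the constant that our proof gives is large.

### 4.1 Filters from monotone arrays

We specify a filter through the outputs that it has released by the time it has read $N$ inputs. Consider an array of bounded measurable functions $K_{N,t}(m,x)\ge0$, for $N,t\ge0$, where $m\in\mathbb R$ and $x$ ranges over the possible values of $x_N$. Define two commuting operators on such arrays,
$$
\begin{aligned}
(\mathsf AK)_{N,t}(m,x)&=\mathbb E\big[K_{N-1,t}(m,x_{N-1})\,\big|\,x_N=x\big],\qquad (\mathsf AK)_{0,t}=0,\\
(\mathsf BK)_{N,t}(m,x)&=\int\varphi_{d_t}(m-m')\,K_{N,t+1}(m',x)\,dm'.
\end{aligned}
$$
By (5), neither depends on $\mu$. We call $K$ *admissible* if $K_{N,0}\equiv1$ and
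$$
\mathsf AK\le K,\qquad \mathsf BK\le K. \tag{7}
$$
The first inequality says that a new input never forces us to withdraw an output. The second says that an output is released only after its predecessors. The two slacks,
$$
p=K-\mathsf AK,\qquad r=K-\mathsf BK,
$$
serve as the weights of emitting and of reading in Algorithm 1.

> **Algorithm 1: Gaussianizing filter**
>
> **Input:** an admissible array $K$.
> **Initialize:** $N=t=0$ and $x=m=0$.
> **Repeat:**
> 1. Set $g(m')=\varphi_{d_t}(m-m')\,p_{N,t+1}(m',x)$ and $o=r_{N,t}(m,x)+\int g$.
> 2. With probability $r_{N,t}(m,x)/o$ (or if $o=0$), **read** a sign $\xi$. Set $x\leftarrow\frac{Nx+\xi}{N+1}$ and $N\leftarrow N+1$.
> 3. Otherwise, draw $m'$ with density proportional to $g$, and **emit** $Y_{t+1}=(t+1)m'-tm$. Set $m\leftarrow m'$ and $t\leftarrow t+1$.

The next lemma is proved in App. A.

**Lemma 3.** *If $K$ is admissible, then for every $\mu$, $N$ and $t\ge1$, Algorithm 1 satisfies*
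$$
\mathbb P\big(T_t\le N,\ M_1^t\in dm_1^t\big)=b_t(m_1^t)\;\mathbb E K_{N,t}(m_t,x_N)\;dm_1^t. \tag{8}
$$

In view of (2), we need an admissible array that tends to $\varphi_{1/t}(m-x)$ as $N\to\infty$. To obtain rate one, its mass must be close to one as soon as $N$ slightly exceeds $t$.

### 4.2 An explicit array

If $x_N$ were Gaussian with known precision $H$, we would use the kernel (3) of the unutilized information recursion. We modify this kernel in three ways. We replace $1/H$ by a slightly inflated estimate of the variance of $x_N$. We withhold a little mass, to be released after further reads. We also cap the tails, where the Gaussian approximation fails.

Fix a large constant $A\ge1$, and then a large integer $N_0$. For $N\ge N_0$ and $t\ge1$, set
$$
\kappa_N=AN^{-4/3},\qquad \gamma_N=\kappa_N-\kappa_{N+1},
$$
$$
v_{N,t}(x)=\frac1t-\frac{1-x^2}{N-1}-\kappa_N,\qquad u_{N,t}=\frac1t-\frac1{N-1}-2\kappa_N. \tag{9}
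$$
Call $(N,t)$ *ready* if $N\ge N_0$ and $u_{N,t}\ge\kappa_N$. For ready pairs, define
$$
\begin{aligned}
G_{N,t}(m,x)&=w_{N,t}\,\varphi_{v_{N,t}(x)}(m-x),\qquad w_{N,t}=\exp\Big(-\sum_{j\ge N}\frac{\gamma_j}{u_{j,t}}\Big),\\
F_{N,t}(m,x)&=\exp\Big(N^{1/3}-\frac{(m-x)^2}{2u_{N,t}}\Big),\\
K_{N,t}&=\min\{G_{N,t},F_{N,t}\}.
\end{aligned} \tag{10}
$$
Set $K_{N,0}=1$, and $K_{N,t}=0$ for all other pairs.

**Proposition 4.** *For suitable absolute constants $A$ and $N_0$, the array (10) is admissible.*

The proof is given in App. B. The cap $F$ satisfies the reading inequality everywhere, by Hoeffding's lemma. The kernel $G$ satisfies it wherever $G<F$, which is all that the minimum requires.

Each $K_{N,t}(\cdot,x)$ consists of at most three Gaussian pieces. The integrals in Algorithm 1 therefore reduce to a bounded number of evaluations of the Gaussian distribution function.

### 4.3 Sub-Gaussian inputs

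We now allow unbounded inputs. Let the $X_i$ be i.i.d. with an unknown mean $\mu\in\mathbb R$, and *1-sub-Gaussian*, meaning that $\mathbb Ee^{\lambda(X_i-\mu)}\le e^{\lambda^2/2}$ for all $\lambda$. Their law, including its variance, is unknown.

**Theorem 5.**

*(i) Fix $\sigma>0$. Suppose that a causal filter emits $Y_1\sim\mathcal N(\mu,\sigma^2)$ for every 1-sub-Gaussian input law. Then $\mathbb ET_1=\infty$ for some such law.*

*(ii) For every $\delta\in(0,1)$ there is a causal filter with deterministic reading times*
$$
n\le T_n\le n+C\big(n^{18/19}+\delta^{-18}\big)
$$
*such that, for every 1-sub-Gaussian input law and every measurable set $E$ of sequences,*
$$
\mathbb P\big((Y_t)_{t\ge1}\in E\big)\le(1+\delta)\;\mathcal N(\mu,1)^{\otimes\mathbb N}(E). \tag{11}
$$

Part (ii) is proved in App. D and part (i) in App. E. We have not optimized the exponents. Since (11) is multiplicative, it applies to events of arbitrarily small probability.

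## 5 Demonstrations

We now return to the learning problems that motivated our question. The proofs for this section are in App. F.

### 5.1 Arbitrary sequential algorithms

Let $\mathcal L$ be any algorithm that adaptively pulls $J$ arms with means $\mu_1,\dots,\mu_J$, stops, and returns a decision. Its *transcript* consists of its requests, its observations and its decision. Let $n_a<\infty$ be its expected number of pulls of arm $a$ under $\mathcal N(0,1)$ noise. We attach one filter to each arm, and answer each request of $\mathcal L$ with the next output of the corresponding filter.

**Corollary 6.**

*(i) Suppose that the rewards lie in $[-1,1]$ and have conditional means $\mu_a$. Then the transcript has exactly its law under Gaussian noise. The expected number of real pulls of arm $a$ is at most*
$$
\min\{n_a+C\psi(n_a),\ Cn_a\}.
$$

*(ii) Suppose that the arms are independent, each with i.i.d. 1-sub-Gaussian rewards, and let $\delta\in(0,1)$. With suitable filters, every transcript event has at most $1+\delta$ times its Gaussian probability. The expected number of real pulls of arm $a$ is at most*
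$$
(1+\delta)\big(n_a+Cn_a^{18/19}\big)+C(J/\delta)^{18}.
$$

For example, any Gaussian sequential test or best-arm identification procedure can be run on bounded data with exactly the same error probabilities, at every confidence level. Exactness is also what removes the dependence on $J$ in part (i), since approximation errors would accumulate across arms.

### 5.2 Regret

Let $\Delta_a=\max_b\mu_b-\mu_a$ and $\Delta=\sum_a\Delta_a$, and assume $\Delta>0$. Let $R$ be the expected regret of $\mathcal L$ over $n$ rounds on the Gaussian instance. We stop the filtered algorithm after $n$ real pulls.

**Corollary 7.** *In the two settings of Corollary 6, the filtered algorithm has regret at most*
$$
\min\big\{R+C\Delta^{1/3}R^{2/3}\log(e+R/\Delta),\ CR\big\} \tag{12}
$$
*and*
$$
(1+\delta)\big(R+C\Delta^{1/19}R^{18/19}\big)+C\Delta\,(J/\delta)^{18}, \tag{13}
$$
*respectively. Moreover, let $\Theta\subseteq\mathbb R^J$ be any set of mean vectors with bounded gaps, whose Gaussian minimax regret tends to infinity. Then*
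$$
\lim_{n\to\infty}\frac{\text{minimax regret over }\Theta\text{ and all 1-sub-Gaussian noise laws}}{\text{minimax regret over }\Theta\text{ with }\mathcal N(0,1)\text{ noise}}=1. \tag{14}
$$

The set $\Theta$ may encode linear, unimodal, Lipschitz or any other structure, and neither minimax value needs to be known.

As an instance-wise example, Lattimore [14] gives a strategy for unit-variance Gaussian bandits that simultaneously satisfies
$$
R\le C\big(\sqrt{Jn}+\Delta\big),\qquad R\le C\sum_{\Delta_a>0}\Big(\Delta_a+\frac{\log n}{\Delta_a}\Big),\qquad \limsup_{n\to\infty}\frac R{\log n}\le\sum_{\Delta_a>0}\frac2{\Delta_a}.
$$
By (12), its filtered version satisfies all three for rewards in $[-1,1]$, with the same constant $2$. This remains true if an adversary changes the noise law from round to round.

---

# Supplementary Material

App. A computes the law of Algorithm 1, and App. B verifies that the explicit array is admissible. App. C deduces exactness and the cost bound. App. D treats sub-Gaussian inputs, App. E proves the lower bounds, and App. F proves the corollaries.

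## A The law of the recursive filter (proof of Lemma 3)

The normalizer in Algorithm 1 is an entry of the array $o=r+\mathsf Bp$. Since $\mathsf A$ and $\mathsf B$ commute,
$$
o=r+\mathsf Bp=K-\mathsf{AB}K=p+\mathsf Ar. \tag{15}
$$
We claim that
$$
\mathbb P\big(\text{the filter visits }(N,t),\ x_N=x,\ M_1^t\in dm_1^t\big)=\mathbb P(x_N=x)\,b_t\,o_{N,t}(m_t,x)\,dm_1^t. \tag{16}
$$
We use induction on $N+t$. At $(0,0)$ both sides equal $1$. Any other pair can be entered in two ways.

*By an emission from $(N,t-1)$.* By the induction hypothesis and step 3, this contributes the density
$$
\mathbb P(x_N=x)\,b_{t-1}\,\varphi_{d_{t-1}}(m_{t-1}-m_t)\,p_{N,t}(m_t,x)=\mathbb P(x_N=x)\,b_t\,p_{N,t}(m_t,x). \tag{17}
$$
For $t=0$ there is no such contribution, and indeed $p_{N,0}=0$ for $N\ge1$.

*By a read from $(N-1,t)$.* The new sign is independent of the past, so this contributes
$$
\sum_{x'}\mathbb P(x_{N-1}=x',\,x_N=x)\,b_t\,r_{N-1,t}(m_t,x')=\mathbb P(x_N=x)\,b_t\,(\mathsf Ar)_{N,t}(m_t,x).
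$$
For $N=0$ there is no such contribution, and $(\mathsf Ar)_{0,t}=0$.

By (15), the two contributions add up to (16).

Summing (17) over $x$ shows that, on the event $\{T_t=N\}$, the density of $M_1^t$ is
$$
b_t\,\big[\mathbb EK_{N,t}(m_t,x_N)-\mathbb EK_{N-1,t}(m_t,x_{N-1})\big],
$$
with the second term absent for $N=0$. These expressions telescope to (8). ∎

## B Admissibility (proof of Proposition 4)

The constants $C$ in this appendix do not depend on $A$. We choose $A$ at the end, and take $N_0$ large in terms of $A$. In particular, for $N\ge N_0$ we may assume
$$
AN^{-7/3}\le\gamma_N\le2AN^{-7/3}\le N^{-2}. \tag{18}
$$

The quantity $u_{N,t}$ increases in $N$ and decreases in $t$. Hence readiness is preserved when $N$ increases, or when $t$ decreases to a positive value. For ready pairs, $w_{N,t}$ decreases in $t$, and
$$
1\ge w_{N,t}\ge\exp(-\kappa_N/u_{N,t})\ge e^{-1},\qquad 0<u_{N,t}<v_{N,t}(x)\le1. \tag{19}
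$$

### B.1 The emission inequality

For $t=0$, we have $\int K_{N,1}\,dm\le1$. Let $t\ge1$. We may assume that $(N,t+1)$ is ready, since otherwise $(\mathsf BK)_{N,t}=0$.

Both $u$ and $v$ increase by $d_t$ when $t+1$ is replaced by $t$. Therefore
$$
\varphi_{d_t}*G_{N,t+1}=\frac{w_{N,t+1}}{w_{N,t}}\,G_{N,t}\le G_{N,t},\qquad
\varphi_{d_t}*F_{N,t+1}=\sqrt{\frac{u_{N,t+1}}{u_{N,t}}}\,F_{N,t}\le F_{N,t}.
$$
The convolution of the minimum is at most each of these, so $\mathsf BK\le K$.

### B.2 The reading inequality

The case $t=0$ is immediate. Fix $t\ge1$ and omit it from the notation. With $D$ as in (5), we must show
$$
\mathbb EK_N(m,x+D)\le K_{N+1}(m,x). \tag{20}
$$
We may assume that $(N,t)$ is ready. Write $z=m-x$, $u=u_{N+1}$ and $v=v_{N+1}(x)$.

**The cap.** As in bounds for sampling without replacement [20], Hoeffding's lemma gives $\mathbb Ee^{\lambda D}\le e^{\lambda^2/(2N^2)}$. For all $y$ and $\lambda$, we have $-y^2/(2u_N)\le\lambda^2u_N/2-\lambda y$. Also, $u_N+N^{-2}\le u$ by (9). Thus
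$$
\mathbb E\exp\Big(-\frac{(z-D)^2}{2u_N}\Big)\le\exp\Big(\frac{\lambda^2u}{2}-\lambda z\Big).
$$
Taking $\lambda=z/u$ gives $\mathbb EF_N(m,x+D)\le F_{N+1}(m,x)$. This proves (20) whenever $F_{N+1}(m,x)\le G_{N+1}(m,x)$.

**Localization.** Suppose now that $G_{N+1}(m,x)<F_{N+1}(m,x)$. Taking logarithms and using (19),
$$
\frac{z^2}{2}\cdot\frac{v-u}{v^2}\le\frac{z^2}2\Big(\frac1u-\frac1v\Big)\le(N+1)^{1/3}+2\le2N^{1/3}.
$$
Define $\ell>0$ by $\ell^2=z^2/v^2+1/v$. Then $\ell^2(v-u)\le5N^{1/3}$. Since $v-u=x^2/N+\kappa_{N+1}$ and $\kappa_{N+1}\ge\frac12N^{-4/3}$, we obtain
$$
|x|\,\ell\le\sqrt5\,N^{2/3},\qquad \ell^2\le10N^{5/3}. \tag{21}
$$
In particular, $\varepsilon:=\ell/N\le1/4$ when $N_0$ is large.

**Moments of one step.** Let $a=1-x^2$ and $W=v_N(x+D)-v$. From (5),
$$
\mathbb ED=0,\qquad D^2=\frac a{N^2}+\frac{2xD}N,\qquad \mathbb ED^3=\frac{2xa}{N^3}.
$$
Substituting the middle identity in (9) gives
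$$
W=-\frac a{N^2}-\gamma_N+\frac{2(N+1)}{N(N-1)}\,xD.
$$
Consequently,
$$
|D|\le\frac2N,\quad |W|\le\frac7{N^2},\quad \mathbb E[W+D^2]=-\gamma_N,\quad |\mathbb EDW|+|\mathbb ED^3|\le\frac{5|x|}{N^3}. \tag{22}
$$

**Taylor expansion.** Let $h(s)=\varphi_{v+sW}(z-sD)$ for $s\in[0,1]$. By the heat equation, each derivative in $s$ applies the operator $-D\partial_z+\frac W2\partial_z^2$.

We have $|D|\ell\le2\varepsilon\le\frac12$ and $|W|\ell^2\le7\varepsilon^2\le\frac12$. Hence every point $(z',v')=(z-sD,v+sW)$ satisfies
$$
v'\ge v/2,\qquad 1/v'\le2\ell^2,\qquad |z'|/v'\le4\ell.
$$
The ratio $\partial_z^k\varphi_{v'}(z')/\varphi_{v'}(z')$ is a fixed linear combination of the monomials $(z'/v')^{k-2j}(1/v')^j$. For $k\le8$, it is therefore at most $C\ell^k$ in absolute value. It follows that $|(\log h)'|\le C$, so $h(s)\le Ch(0)$. In turn, $|h^{(4)}(s)|\le C\varepsilon^4h(0)$.

Put $H_k=\partial_z^k\varphi_v(z)/\varphi_v(z)$. Expanding to third order, and absorbing the terms containing $H_4,H_5,H_6$ in the remainder,
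$$
\frac{h(1)}{h(0)}=1-DH_1+\frac{W+D^2}2H_2-\Big(\frac{DW}2+\frac{D^3}6\Big)H_3+O(\varepsilon^4).
$$
Now $H_2=\ell^2-2/v$. Taking expectations, and using (22) and then (21),
$$
\frac{\mathbb Eh(1)}{h(0)}\le1+\frac{\gamma_N}v-\frac{\gamma_N\ell^2}2+C\ell^2\Big(\frac{|x|\ell}{N^3}+\frac{\ell^2}{N^4}\Big)\le1+\frac{\gamma_N}v-\ell^2\Big(\frac{\gamma_N}2-C_1N^{-7/3}\Big),
$$
where $C_1$ is absolute.

Choose $A=\max\{1,2C_1\}$. By (18), the last bracket is nonnegative. Since $v\ge u_N$,
$$
\frac{\mathbb Eh(1)}{h(0)}\le e^{\gamma_N/u_N}=\frac{w_{N+1}}{w_N}.
$$
This says that $\mathbb EG_N(m,x+D)\le G_{N+1}(m,x)=K_{N+1}(m,x)$, which proves (20). ∎

## C Exactness and cost (proof of Theorem 1)

We run Algorithm 1 with the array (10). Ready pairs have $N>t$, so $T_t\ge t$.

### C.1 Exactness

Fix $t$ and $m$, and let $N\to\infty$. The pair $(N,t)$ is eventually ready. Almost surely,
$$
x_N\to\mu,\qquad v_{N,t}(x_N)\to1/t,\qquad w_{N,t}\to1,\qquad F_{N,t}(m,x_N)\to\infty.
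$$
By bounded convergence, $\mathbb EK_{N,t}(m,x_N)\to\varphi_{1/t}(m-\mu)$. The densities in (8) therefore increase to (2), which has total mass one. Hence $T_t<\infty$ almost surely, and the outputs have the required law.

### C.2 Cost

Condition on the seed of $\tau$. Then either $\tau\equiv0$, and there is nothing to prove, or $\tau\ge1$. Set
$$
t_N=\big\lfloor N-24AN^{2/3}\log N\big\rfloor.
$$
Take $N_0$ so large that, for $N\ge N_0$, the sequence $t_N$ is positive and nondecreasing, and $24AN^{2/3}\log N\le N/2$.

Fix $N\ge N_0$. For $1\le t\le t_N$ and $j\ge N$, we have $\frac{j-t}{jt}\ge24\kappa_j\log j$. Thus
$$
u_{j,t}\ge\frac{j-t}{jt}-3\kappa_j\ge\frac{j-t}{2jt}\ge12\kappa_j\log j. \tag{23}
$$
In particular, $(N,t)$ is ready. By (18), (23) and $j-t\ge j-N+1$,
$$
1-w_{N,t}\le\sum_{j\ge N}\frac{\gamma_j}{u_{j,t}}\le4At\sum_{j\ge N}\frac{j^{-4/3}}{j-N+1}\le Ct\,N^{-4/3}\log N. \tag{24}
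$$

**Comparison with the unutilized information recursion.** Define a law $\mathbb Q$ as follows. Draw $x_N$ from its true distribution. Then run (1) for $t_N$ steps, with $x=x_N$ and $1/H=(1-x_N^2)/(N-1)+\kappa_N$. By (3), given $x_N$, the density of $M_1^t$ under $\mathbb Q$ is $b_t\,\varphi_{v_{N,t}(x_N)}(m_t-x_N)$. Put
$$
f_t=\frac{F_{N,t}(M_t,x_N)}{\varphi_{v_{N,t}(x_N)}(M_t-x_N)},\qquad Z_t=\min\{w_{N,t},f_t\},\qquad \tau'=\min\{\tau,t_N\}.
$$
Apply (8) on each event $\{\tau'=t\}$ and sum over $t$. For every function $g\ge0$, this gives
$$
\mathbb E\big[g(\tau')\mathbf 1\{T_{\tau'}\le N\}\big]=\mathbb E_{\mathbb Q}\big[g(\tau')Z_{\tau'}\big]. \tag{25}
$$
If $f_t\ge1$, then $Z_t=w_{N,t}\ge e^{-1}$. So in all cases,
$$
1-Z_t\le\mathbf 1\{f_t<1\}+e\,(1-w_{N,t})Z_t.
$$
Using (25) first with $g=1$ and then with $g(t)=1-w_{N,t}$, we get
$$
\mathbb P(T_{\tau'}>N)\le\sum_{t\le t_N}\mathbb Q(f_t<1)+e\,\mathbb E[1-w_{N,\tau'}]. \tag{26}
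$$

**The cap is rarely active.** Write $u=u_{N,t}$ and $v=v_{N,t}(x_N)$. Under $\mathbb Q$, the variable $\zeta=(M_t-x_N)/\sqrt v$ is standard normal. The event $f_t<1$ means that
$$
\zeta^2\,\frac{v-u}{2u}>N^{1/3}+\tfrac12\log(2\pi v).
$$
For large $N_0$, the right side is at least $N^{1/3}/2$, because $v\ge\kappa_N$. Also, $v-u\le2/N$. The event therefore implies $\zeta^2>uN^{4/3}/2\ge6\log N$, by (23). Hence $\mathbb Q(f_t<1)\le2N^{-3}$.

**Summation.** Combining this with (24) and (26),
$$
\mathbb P(T_\tau>N)\le\mathbb P(\tau>t_N)+2N^{-2}+CN^{-4/3}\log N\;\mathbb E\min\{\tau,N\}.
$$
If $N\ge N_0$ and $t_N<\tau$, then $N<2\tau$, and so $N<\tau+C\psi(\tau)$. Moreover,
$$
\sum_{N\ge N_0}N^{-4/3}\log N\,\min\{\tau,N\}\le C\psi(\tau).
$$
Summing over $N$ gives $\mathbb ET_\tau\le N_0+C+\mathbb E\tau+C\,\mathbb E\psi(\tau)$. The constants are absorbed in the last term, since $\psi(\tau)\ge1$. This is the first inequality in (6).

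For the second, let $b>0$ and $\rho\ge1$. Then
$$
\log(e+\rho b)\le(1+\log\rho)\log(e+b)\le3\rho^{1/3}\log(e+b).
$$
Since $\psi$ is increasing, $\psi(s)\le\psi(b)(1+3s/b)$ for all $s\ge0$. Taking $b=\mathbb ES$ gives
$$
\mathbb E\psi(S)\le4\psi(\mathbb ES) \tag{27}
$$
for every integrable $S\ge0$. ∎

## D Multiplicative domination (proof of Theorem 5(ii))

The filter works in independent blocks $k=k_0,k_0+1,\dots$, where $k_0$ is large. The estimates use the classical methods of exponential tilting and Lindeberg replacement.

### D.1 One block

Set $\eta=1/k$, $q=k^{18}$ and $L=(1+\eta)q$. Block $k$ proceeds as follows.

1. Read $L$ inputs, and let $\bar X$ be their average.
2. Read $k^{17}$ further pairs $(X,X')$. Let $\hat\sigma^2$ be the average of $(X-X')^2/2$, clipped at $1$. Put $\hat v=1+\eta-\hat\sigma^2\in[\eta,2]$.
3. Draw a standard normal $Z$ conditioned on $|Z|\le k$, and set $U=\bar X+\sqrt{\hat v/L}\,Z$.
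4. Emit $q$ outputs by (1), with $x=U$ and $H=q$.

Let $g$ be the density of $\sqrt L(U-\mu)$. We claim that
$$
g(\zeta)\le(1+Ck^{-2})\,\varphi_{1+\eta}(\zeta)\qquad\text{for all }\zeta\in\mathbb R. \tag{28}
$$
The variable $S=\sqrt L(\bar X-\mu)$ is 1-sub-Gaussian and independent of $\hat v$. Since $\mathbb P(|Z'|\le k)^{-1}\le1+Ck^{-2}$ for a standard normal $Z'$,
$$
g(\zeta)\le(1+Ck^{-2})\,\mathbb E\big[\varphi_{\hat v}(\zeta-S)\,\mathbf 1\{|\zeta-S|\le2k\}\big].
$$

**Tails.** Let $|\zeta|\ge10k^2$. Then $g(\zeta)\le C\sqrt k\,e^{-(|\zeta|-2k)^2/2}$. We have $(|\zeta|-2k)^2\ge(1-0.4\eta)\zeta^2$ and $1/(1+\eta)\le1-\eta/2$. Therefore
$$
g(\zeta)/\varphi_{1+\eta}(\zeta)\le C\sqrt k\,e^{-\eta\zeta^2/20}\le1.
$$

**Center.** Let $|\zeta|\le10k^2$, and let $\sigma^2\le1$ be the input variance. The variables $(X-X')^2/2$ have mean $\sigma^2$ and uniformly bounded sub-exponential norm. Bernstein's inequality gives
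$$
\mathbb P\big(|\hat\sigma^2-\sigma^2|>k^{-6}\big)\le2e^{-ck^5}.
$$
We have $\varphi_{\hat v}\le\sqrt k$ and $\varphi_{1+\eta}(\zeta)\ge ce^{-50k^4}$. So for large $k$, this event contributes at most $k^{-2}\varphi_{1+\eta}(\zeta)$.

Otherwise, condition on $\hat v=v$ and put $V=v+\sigma^2$. Then $|V-1-\eta|\le k^{-6}$, and in particular $V\ge1$. Let $\lambda=\zeta/V$, so that $|\lambda|\le10k^2$. Completing the square gives
$$
\mathbb E\varphi_v(\zeta-S)=e^{-\lambda\zeta+\lambda^2v/2}\;\mathbb E[e^{\lambda S}]\;\widetilde{\mathbb E}\,\varphi_v(\lambda\sigma^2-S), \tag{29}
$$
where $\widetilde{\mathbb E}$ denotes expectation under the law tilted by $e^{\lambda S}$.

Each summand is tilted by $\lambda/\sqrt L\in[-1,1]$. Under all such tilts, the centered inputs have third absolute moments at most $C$. Taylor expansion of their cumulant generating function yields
$$
\log\mathbb Ee^{\lambda S}=\frac{\lambda^2\sigma^2}2+O\Big(\frac{|\lambda|^3}{\sqrt L}\Big),\quad
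\widetilde{\mathbb E}S=\lambda\sigma^2+O\Big(\frac{\lambda^2}{\sqrt L}\Big),\quad
\widetilde{\operatorname{Var}}\,S=\sigma^2+O\Big(\frac{|\lambda|}{\sqrt L}\Big).
$$
The summands remain independent under the tilt. Replace them one at a time by Gaussians with the same mean and variance, and then adjust the mean and variance of the sum. This gives
$$
\big|\widetilde{\mathbb E}\varphi_v(\lambda\sigma^2-S)-\varphi_V(0)\big|\le\frac{C}{\sqrt L}\big(\|\varphi_v'''\|_\infty+\lambda^2\|\varphi_v'\|_\infty+|\lambda|\,\|\varphi_v''\|_\infty\big)\le Ck^{-4}.
$$
Here we used $\|\varphi_v^{(j)}\|_\infty\le Ck^{(j+1)/2}$ and $\sqrt L\ge k^9$.

Since $e^{-\lambda\zeta+\lambda^2V/2}\varphi_V(0)=\varphi_V(\zeta)$, equation (29) now gives
$$
\mathbb E\varphi_v(\zeta-S)\le(1+Ck^{-3})\,\varphi_V(\zeta).
$$
Finally, $|\log\varphi_V(\zeta)-\log\varphi_{1+\eta}(\zeta)|\le Ck^{-6}(1+\zeta^2)\le Ck^{-2}$. This proves (28).

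### D.2 All blocks

By (28), the law of $U$ is at most $1+Ck^{-2}$ times $\mathcal N(\mu,1/q)$. Step 4 is a Markov kernel that maps the latter law to $\mathcal N(\mu,1)^{\otimes q}$, so it preserves the domination.

Take $k_0=\lceil C'/\delta\rceil$ with $C'$ large, so that $\prod_{k\ge k_0}(1+Ck^{-2})\le1+\delta$. Independence of the blocks gives (11) for cylinder sets. The monotone class theorem extends it to all measurable sets.

Suppose that output $n$ lies in block $k_*$. Block $k$ reads $3k^{17}$ more inputs than it emits, so $n\le T_n\le n+4k_*^{18}$. Either $k_*\le2k_0$, or $n\ge\sum_{k_0\le k<k_*}k^{18}\ge ck_*^{19}$. The bound on $T_n$ follows. ∎

## E Lower bounds (proofs of Proposition 2 and Theorem 5(i))

**Proposition 2.** We may assume that $\mathbb ET_n<\infty$ at $\mu=0$. The relative entropy of a sign of mean $0$ with respect to one of mean $\nu$ is $-\frac12\log(1-\nu^2)$. By Wald's identity, the relative entropy between the runs up to output $n$ is $\mathbb ET_n$ times this quantity (see, e.g., [10]). The outputs are a function of the run, so data processing gives
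$$
-\tfrac12\log(1-\nu^2)\;\mathbb ET_n\ge\frac{n\nu^2}{2\sigma^2}.
$$
Let $\nu\to0$. ∎

**Theorem 5(i).** The obstruction is a rare large value, as in [9]. Run the filter on inputs that are identically $0$, and let $T_1$ refer to this run. Fix $L>0$. In a second run with the same internal randomness, replace each input by $L$ independently with probability $\pi$.

The Kearns–Saul inequality [12] states that a Bernoulli variable $B$ of mean $\pi<1/2$ satisfies
$$
\mathbb Ee^{\lambda(B-\pi)}\le\exp\Big(\frac{(1-2\pi)\lambda^2}{4\log((1-\pi)/\pi)}\Big).
$$
Hence the modified input law is 1-sub-Gaussian for all sufficiently small $\pi$.

The two runs emit different values of $Y_1$ with probability at most $\pi\,\mathbb ET_1$. The laws of these values are $\mathcal N(0,\sigma^2)$ and $\mathcal N(\pi L,\sigma^2)$, whose total variation distance is at least $c\pi L/\sigma$ for small $\pi$. Thus $\mathbb ET_1\ge cL/\sigma$ for every $L$. ∎

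## F Transfer of guarantees (proofs of Corollaries 6 and 7)

**Corollary 6.** In part (i), each new sign from arm $a$ has conditional mean $\mu_a$ given the entire past. The interaction therefore has the same law as if independent i.i.d. sign sequences had been drawn in advance for all arms. By Theorem 1, the filters turn these into independent i.i.d. Gaussian sequences. The transcript is a function of those sequences and of the seed of $\mathcal L$, so it has its Gaussian law.

Let $\tau_a$ be the number of requests for arm $a$. The event $\{\tau_a>t\}$ is determined by the first $t$ outputs of filter $a$, the full output sequences of the other filters, and the seed of $\mathcal L$. The last two are independent of filter $a$ and its inputs. Thus $\tau_a$ is a stopping rule, and (6) applies. The bound $Cn_a$ follows because $\psi(s)\le Cs$ for integers $s\ge0$.

In part (ii), use Theorem 5(ii) with tolerance $\delta/(2J)$ for each arm. The joint law of all outputs is at most $(1+\delta/(2J))^J\le1+\delta$ times the Gaussian one. The same holds for the transcript. The number of real pulls of arm $a$ is at most $\tau_a+C\tau_a^{18/19}+C(J/\delta)^{18}$. Take expectations, and apply the domination followed by Jensen's inequality. ∎

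**Corollary 7.** Since $T_t\ge t$, simulating $n$ rounds of $\mathcal L$ takes at least $n$ real pulls. The gaps are nonnegative, so the regret of the first $n$ real pulls is at most that of the full simulation.

Multiply the bounds of Corollary 6 by $\Delta_a$ and sum, using $R=\sum_a\Delta_an_a$. With the weights $\Delta_a/\Delta$, inequality (27) gives (12), and Jensen's inequality gives (13).

For (14), the ratio is at least one because Gaussian noise is 1-sub-Gaussian. Conversely, for each $n$, apply (13) to an algorithm whose worst-case Gaussian regret is within $1$ of the minimax value. The quantity $\Delta$ is bounded on $\Theta$, and that minimax value tends to infinity. The upper limit of the ratio is therefore at most $1+\delta$. Since $\delta$ is arbitrary, (14) follows. ∎
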